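\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\Ctwo}{\ensuremath{\mathrm{C}^2}}
\newcommand{\GML}{\ensuremath{\mathrm{GML}}}
\newcommand{\GMLE}{\ensuremath{\mathrm{GML}^{\exists}}}
\newcommand{\gnn}{\mathcal{N}}
\newcommand{\msl}{\{\!\{}
\newcommand{\msr}{\}\!\}}
\newcommand{\comb}{\mathsf{comb}}
\newcommand{\agg}{\mathsf{agg}}
\newcommand{\rea}{\mathsf{read}}
\newcommand{\cls}{\mathsf{cls}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\opA}{\mathsf{A}}
\newcommand{\opR}{\mathsf{R}}
\newcommand{\tG}{\widetilde{G}}

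\title{Short Proofs on the Expressive Power of GNNs with Global Readout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the results of Funk and Kojelis on the first-order (FO) properties captured by aggregate-combine-readout graph neural networks (ACR-GNNs). Their first result is that networks built from sums and ReLU capture an FO property outside the logic $\Ctwo$, over directed and over undirected graphs. We derive it from Goodman's identity for monochromatic triangles, whose proof is one line. This replaces an extremal argument on degree sequences based on the Gale--Ryser theorem. Their second result is that, if the out-degree or the local aggregation is bounded, the captured FO properties are those of graded modal logic with global counting. We derive it by redirecting all edges of a graph into one set of bounded size.
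\end{abstract}

\section{Introduction}

A graph neural network (GNN) stores a vector at each vertex of a graph and updates these vectors for a fixed number of rounds. In each round a vertex aggregates the vectors of its neighbours. In an aggregate-combine-readout GNN (ACR-GNN) it also receives a summary of the vectors of all vertices, called the global readout.

Which first-order (FO) vertex properties can such networks recognise? Without readout the answer is graded modal logic, by a theorem of \citet{barcelo}. They asked whether, with readout, the answer is $\Ctwo$, the two-variable logic with counting. \citet{hauke} showed that it is not: with purpose-built aggregation and readout functions, a network can recognise strict linear orders, and $\Ctwo$ cannot define them.

\citet{funk} then proved two further results. The first is that \emph{simple} ACR-GNNs, which use only sums, affine maps and ReLU, already capture FO properties outside $\Ctwo$. The second is that, once the degree or the aggregation is bounded, the captured FO properties are exactly those of $\GMLE$, graded modal logic with global counting. We reprove both.

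For the first result, Funk and Kojelis characterise linear orders by their numbers of edges and of walks of length two. Their proof combines the Gale--Ryser theorem, the rearrangement inequality, summation by parts and an exchange argument on conjugate sequences. We use none of these. Call a triple $(x,y,z)$ \emph{uniform} if $(x,y)$, $(y,z)$, $(z,x)$ are all edges or all non-edges. A graph with $n$ vertices, $m$ edges and $p$ walks of length two has exactly
\[
n^3-3nm+3p
\]
uniform triples. Four simple layers evaluate this expression, and so decide the FO property ``every uniform triple has $x=y=z$''. This property lies outside $\Ctwo$ (Theorem~\ref{thm:directed}). The characterisation of linear orders follows in one more paragraph. For undirected graphs (Theorem~\ref{thm:undirected}) we keep the encoding of Funk and Kojelis, but recognise encoded orders by two equations on degrees, and replace their game analysis by a translation of formulas.

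For the second result, Funk and Kojelis bring one graph into a normal form by successive edge moves, and then adapt a second graph to the first. We keep their plan of comparing two companion graphs, but define both at once, with all edges pointing into a common core of bounded size. The companions then differ only in their numbers of interchangeable vertices, which FO counts only up to a threshold (Theorem~\ref{thm:bounded}).

Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:directed} and~\ref{sec:undirected} prove the separation from $\Ctwo$ over directed and undirected graphs, Section~\ref{sec:bounded} proves the characterisation by $\GMLE$, and Section~\ref{sec:conclusion} concludes.

\paragraph{Related Work}
Our three theorems are Theorem~1, Theorem~5, and Theorem~10 together with Proposition~11 of \citet{funk}; our contribution is the proofs. The count of uniform triples is a directed form of the formula of \citet{goodman}, and the identity by which we prove it is a standard route to that formula. For tournaments the count goes back to \citet{kendall}. The lower bound for $\Ctwo$ and the idea of its proof are due to \citet{hauke}. We include a proof in the appendix so that the paper is self-contained.

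Proving a modal characterisation by passing to FO-equivalent companions is a standard method; see \citet{otto}. The translation of modal formulas into networks is that of \citet{barcelo}. \citet{grau} characterise the networks in which both aggregation and readout are bounded. \citet{survey} survey the area, including the example of linear orders.

\section{Preliminaries}\label{sec:prelim}

We work in the setting of \citet{funk}. Multisets are finite and written $\msl\cdot\msr$. The \emph{$c$-restriction} $M_{|c}$ of a multiset $M$ lowers every multiplicity above $c$ to $c$. A function $F$ on multisets is \emph{$c$-bounded} if always $F(M)=F(M_{|c})$, and \emph{bounded} if this holds for some $c$. It then holds for all larger $c$ too.

\paragraph{Graphs}
A graph $G=(V,E,f)$ has a finite non-empty vertex set $V$, edges $E\subseteq V\times V$ and features $f\colon V\to\{0,1\}^d$, for a fixed $d\ge0$. Thus graphs are directed and may have loops. A graph is \emph{undirected} if $E$ is symmetric. We write $N(v)=\{u\mid (v,u)\in E\}$, and $\deg^+(v)$ and $\deg^-(v)$ for the out- and in-degree of $v$. The \emph{degree} of a graph is its largest out-degree. A \emph{pointed graph} is a pair $(G,v)$ with $v\in V$.

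\paragraph{Graph Neural Networks}
An $L$-layer ACR-GNN computes real vectors $f^{(0)}(v)=f(v)$ and, for $1\le i\le L$,
\[
f^{(i)}(v)=\comb_i\Big(f^{(i-1)}(v),\ \agg_i\msl f^{(i-1)}(u)\mid u\in N(v)\msr,\ \rea_i\msl f^{(i-1)}(u)\mid u\in V\msr\Big).
\]
It \emph{accepts} $(G,v)$ if $\cls(f^{(L)}(v))=1$. In general the combination, aggregation, readout and classification functions are arbitrary. The network is \emph{simple} if every $\agg_i$ and $\rea_i$ is the sum, every $\comb_i$ is an affine map followed by $\relu(x)=\max(0,x)$ in each coordinate, and $\cls$ is a threshold test on a single real number. Our simple networks accept when this number is at most $0$.

\paragraph{Graded Modal Logic}
Formulas of $\GML$ are built from $\top$ and the features by Boolean connectives and modalities $\Diamond_{\ge k}\psi$, read ``at least $k$ out-neighbours satisfy $\psi$''. The logic $\GMLE$ adds $\exists_{\ge k}\psi$, read ``at least $k$ vertices satisfy $\psi$''.

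\paragraph{First-order Logic}
FO has equality, the edge relation and one unary predicate per feature. The logic $\Ctwo$ has the same atoms, only the variables $x$ and $y$, and quantifiers $\exists^{\ge k}$. The \emph{rank} of a formula is its nesting depth of quantifiers. A \emph{classifier} is a modal formula or a formula with at most one free variable. A classifier or network \emph{captures} a property if it accepts exactly the pointed graphs with that property.

The only result we use without proof is the easy direction of the Ehrenfeucht--Fra\"iss\'e theorem \citep[Chapter~3]{libkin}. In each of $q$ rounds, Spoiler picks a vertex of $G$ or $H$ and Duplicator answers in the other graph. If Duplicator can ensure that the chosen pairs together with $(v,w)$ form a partial isomorphism, then $(G,v)$ and $(H,w)$ agree on all FO classifiers of rank at most $q$.

\section{Simple ACR-GNNs on Directed Graphs}\label{sec:directed}

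In this section graphs have no features. We prove the following.

\begin{theorem}\label{thm:directed}
Over directed graphs, some simple ACR-GNN captures an FO property that no $\Ctwo$ classifier captures.
\end{theorem}

The limitation of $\Ctwo$ that we need is that it misses a reversed edge in the middle of a long order. For $r\ge1$, let $O_r$ be the graph on $\{-r,\dots,r\}$ with edge relation $<$. Let $O_r'$ be obtained from it by replacing the edge $(-1,1)$ with $(1,-1)$.

\begin{proposition}[\citealp{hauke}]\label{prop:c2}
For every $\Ctwo$ classifier there is an $r\ge 1$ such that it accepts the same vertices in $O_r$ and in $O_r'$.
\end{proposition}

The proof is a short induction, given in Appendix~\ref{app:c2}. It remains to find an FO property that separates $O_r$ from $O_r'$ and that a simple network can check.

Recall that $(x,y,z)\in V^3$ is \emph{uniform} if $(x,y)$, $(y,z)$, $(z,x)$ are all edges or all non-edges. The three vertices need not be distinct. In particular, every constant triple $(x,x,x)$ is uniform. Our property says that there are no others:
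\[
\theta\ :=\ \forall x\forall y\forall z\,\Big(\big(E(x,y)\leftrightarrow E(y,z)\big)\wedge\big(E(y,z)\leftrightarrow E(z,x)\big)\ \to\ x=y\wedge y=z\Big).
\]
Every strict linear order satisfies $\theta$, since $x<y<z<x$ is impossible and $x\ge y\ge z\ge x$ forces $x=y=z$. The graph $O_r'$ does not, since $(-1,0,1)$ is uniform there.

Write $n=|V|$ and $m=|E|$. Let $p$ be the number of triples $(x,y,z)$ with $(x,y),(y,z)\in E$, so that
\[
p=\sum_{v\in V}\ \sum_{u\in N(v)}\deg^+(u)=\sum_{v\in V}\deg^-(v)\deg^+(v).
\]

\begin{lemma}\label{lem:goodman}
Every graph has exactly $n^3-3nm+3p$ uniform triples.
\end{lemma}

\begin{proof}
Let $a,b,c\in\{0,1\}$ indicate whether $(x,y)$, $(y,z)$, $(z,x)$ are edges. The indicator of $(x,y,z)$ being uniform is
\[
abc+(1-a)(1-b)(1-c)=1-(a+b+c)+(ab+bc+ca).
\]
Over $V^3$, each of $a,b,c$ sums to $nm$, and each of $ab,bc,ca$ sums to $p$.
\end{proof}

\begin{proposition}\label{prop:network}
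A simple $4$-layer ACR-GNN captures $\theta$.
\end{proposition}

\begin{proof}
The first three layers compute
\[
f^{(1)}(v)=1,\qquad f^{(2)}(v)=\big(\deg^+(v),\,n\big),\qquad f^{(3)}(v)=\Big(\sum_{u\in N(v)}\deg^+(u),\ m,\ n^2,\ n\Big).
\]
The first value is a bias. Each later coordinate is a copy, a neighbourhood sum or a global sum of a coordinate of the previous layer. All values are non-negative, so $\relu$ leaves them unchanged. The global sum of $f^{(3)}$ is $(p,nm,n^3,n^2)$, so the fourth layer can output $n^3-3nm+3p-n$. By Lemma~\ref{lem:goodman} this is the number of non-constant uniform triples, which is at most $0$ exactly when $\theta$ holds.
\end{proof}

Since $\theta$ holds in every $O_r$ and in no $O_r'$, Propositions~\ref{prop:c2} and~\ref{prop:network} prove Theorem~\ref{thm:directed}.

The same count gives the characterisation of linear orders in \citet[Lemma~3]{funk}, which we use in the next section.

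\begin{lemma}\label{lem:orders}
The following are equivalent for every graph $G$:
\begin{enumerate}
\item[(i)] $G$ is a strict linear order;
\item[(ii)] $G$ satisfies $\theta$ and $m\le\binom n2$;
\item[(iii)] $m=\binom n2$ and $p=\binom n3$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $m=\binom n2$, the number $n^3-3nm+3p-n$ of non-constant uniform triples equals $3\big(p-\binom n3\big)$. Hence (i) implies (iii), and (iii) implies (ii).

Assume (ii). Call a pair $\{x,y\}$ of distinct vertices \emph{empty} if it carries no edge in either direction. Then $x$ has a loop, since otherwise $(x,x,y)$ is uniform; likewise $y$ has a loop. Different empty pairs are disjoint. Indeed, if $\{x,y\}$ and $\{x,z\}$ are empty and $y\ne z$, then the triples $(x,y,z)$ and $(x,z,y)$ force $(y,z),(z,y)\in E$, which makes $(y,y,z)$ uniform. So if there are $e$ empty pairs, there are at least $2e$ loops, and $m\ge\binom n2-e+2e$. Thus $e=0$, every pair carries exactly one edge, and there are no loops. As $\theta$ excludes directed triangles, $E$ is transitive.
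\end{proof}

In particular, five simple layers capture the strict linear orders themselves: give the fourth layer above a second coordinate $\relu\big(m-\binom n2\big)$, and add the two coordinates in the fifth.

\section{Simple ACR-GNNs on Undirected Graphs}\label{sec:undirected}

We next deduce the undirected case.

\begin{theorem}\label{thm:undirected}
Over undirected graphs, some simple ACR-GNN captures an FO property that no $\Ctwo$ classifier captures.
\end{theorem}

We use the following encoding, which has two features.

\begin{definition}[\citealp{funk}]
The \emph{gadgetisation} $\tG$ of a directed graph $G=(V,E)$ has, for each $v\in V$, vertices $s_v,\iota_v,t_v$ with features $(1,0),(0,0),(0,1)$. Its undirected edges are $s_v\iota_v$ and $\iota_vt_v$ for $v\in V$, and $s_ut_v$ for $(u,v)\in E$. We call $s,\iota,t$ the three \emph{kinds} of vertices.
\end{definition}

Let $\mathcal P$ be the property of being isomorphic to the gadgetisation of a strict linear order. We describe a network for $\mathcal P$ by equations. A \emph{term} is a real-valued function on vertices built from $1$ and the features by linear combinations, $\relu$, and the operators
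\[
(\opA g)(v)=\sum_{u\in N(v)}g(u),\qquad(\opR g)(v)=\sum_{u\in V}g(u).
\]
If $g$ and $h$ are terms, so are $|g|=\relu(g)+\relu(-g)$ and $\min(g,h)=g-\relu(g-h)$.

\begin{lemma}\label{lem:terms}
For all terms $g_1,\dots,g_k$, a simple ACR-GNN captures the property that every $g_j$ vanishes at every vertex.
\end{lemma}

\begin{proof}
We show by induction that each term is an affine function of the output of some stack of simple layers. For $1$ and the features no layer is needed. Since all vectors are non-negative, a layer can copy its input. So two stacks can be padded to equal length and run side by side, which gives linear combinations. Given $g$, one more layer computes $g_+=\relu(g)$ and $g_-=\relu(-g)$. Another computes the non-negative values $\opA g_\pm$ and $\opR g_\pm$, whose differences are $\opA g$ and $\opR g$. The required network outputs $\opR(|g_1|+\dots+|g_k|)$.
\end{proof}

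\begin{proposition}\label{prop:gadget}
The property $\mathcal P$ is captured by an FO classifier and by a simple ACR-GNN.
\end{proposition}

\begin{proof}
Write $s$ and $t$ for the two features, and $\iota=1-s-t$. An undirected graph is a gadgetisation, up to isomorphism, exactly when $\min(s,t)=0$ everywhere and
\begin{equation}\label{eq:shape}
\begin{aligned}
&\opA s=0,\ \opA\iota=1&&\text{wherever }s=1,\\
&\opA t=0,\ \opA\iota=1&&\text{wherever }t=1,\\
&\opA s=\opA t=1,\ \opA\iota=0&&\text{wherever }\iota=1.
\end{aligned}
\end{equation}
Indeed, these conditions say that the vertices are partitioned into paths $s_v\iota_vt_v$, and that every other edge joins kind $s$ to kind $t$. They are expressible in FO. Moreover, FO recovers $G$ on the $\iota$-vertices of $\tG$: we have $(u,v)\in E$ exactly when some walk from $\iota_u$ to $\iota_v$ has kinds $\iota,s,t,\iota$. Stating the axioms of a strict linear order for this relation completes an FO definition of $\mathcal P$.

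For the network, let $n,m,p$ refer to $G$. In $\tG$ the vertices $s_v,\iota_v,t_v$ have $\deg^+(v)+1$, $2$ and $\deg^-(v)+1$ neighbours, respectively. So the condition
\begin{equation}\label{eq:local}
\opA\opA1=n+1\quad\text{wherever }\iota=1
\end{equation}
says that $\deg^+(v)+\deg^-(v)=n-1$ for all $v\in V$. This holds in strict linear orders, and it implies $m=\binom n2$. Next, $\opR\opA\opA1$ is the sum of the squared vertex degrees of $\tG$. Under \eqref{eq:local} it equals
\[
\sum_{v\in V}\Big(4+(n+1)^2-2\big(\deg^+(v)+1\big)\big(\deg^-(v)+1\big)\Big)=n^3+5n-2p.
\]
By Lemma~\ref{lem:orders}, $G$ is therefore a strict linear order if and only if $\tG$ satisfies \eqref{eq:local} and
\begin{equation}\label{eq:global}
\opR\opA\opA1=n^3+5n-2\tbinom n3 .
\end{equation}

All these conditions have the form required by Lemma~\ref{lem:terms}. On a gadgetisation $n^k=3^{-k}\opR^k1$, so the polynomials in $n$ in \eqref{eq:local} and \eqref{eq:global} can be written as terms. And for a $\{0,1\}$-valued term $h$, the condition ``$g=0$ wherever $h=1$'' says that $\min(h,|g|)$ vanishes everywhere.
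\end{proof}

The lower bound transfers from the directed case, which completes the proof of Theorem~\ref{thm:undirected}.

\begin{proposition}
No $\Ctwo$ classifier captures $\mathcal P$.
\end{proposition}

\begin{proof}
For each $\Ctwo$ formula $\psi(x,y)$ and kinds $a,b$ we define a $\Ctwo$ formula $\psi^{ab}$, with no new free variables, such that
\[
\tG\models\psi(a_u,b_v)\iff G\models\psi^{ab}(u,v)\qquad\text{for all }G,u,v.
\]
By the definition of $\tG$, each atom becomes $E(x,y)$, $E(y,x)$, $x=y$, true or false. The translation commutes with Boolean connectives. Witnesses of a quantifier are counted kind by kind:
\[
(\exists^{\ge k}y\,\psi)^{ab}=\bigvee_{k_s+k_\iota+k_t=k}\ \ \bigwedge_{e\in\{s,\iota,t\}}\exists^{\ge k_e}y\ \psi^{ae},
\]
and symmetrically for $x$. If $\psi(x)$ captured $\mathcal P$, then $\psi^{\iota\iota}$ would capture the strict linear orders, since $\tG$ determines $G$ up to isomorphism. This contradicts Proposition~\ref{prop:c2}.
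\end{proof}

\section{ACR-GNNs with Bounded Degree or Bounded Aggregation}\label{sec:bounded}

We return to directed graphs, now with any fixed number of features, and allow arbitrary readout functions.

\begin{theorem}\label{thm:bounded}
Let $\varphi$ be an FO classifier.
\begin{enumerate}
\item For each $b$, over the graphs of degree at most $b$, some ACR-GNN captures $\varphi$ exactly when some $\GMLE$ classifier does.
\item Over all graphs, some ACR-GNN with bounded aggregation functions captures $\varphi$ exactly when some $\GMLE$ classifier does.
\end{enumerate}
\end{theorem}

We prove both parts together. Fix $L\ge0$ and $c\ge1$, and define the usual colour refinement with counting up to $c$:
\[
\tau_0(v)=f(v),\qquad\tau_{i+1}(v)=\big(\tau_i(v),\ \msl\tau_i(u)\mid u\in N(v)\msr_{|c}\big).
\]
The \emph{type} of $v$ is $\tau_L(v)$; it determines $\tau_i(v)$ for all $i\le L$. The \emph{census} of a graph is the multiset of the types of its vertices.

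By induction, $\tau_i$ takes finitely many values over all graphs, and each value $\lambda$ is defined by a $\GML$ formula $\chi_\lambda$. For the step, it suffices to state $\tau_i(v)$ and to say, for each value $\mu$ of $\tau_i$ and each $k\le c$, whether $\Diamond_{\ge k}\chi_\mu$ holds. We also use that, for any map $g$ applied elementwise to a multiset $M$,
\begin{equation}\label{eq:image}
M_{|c}\text{ determines }g(M)_{|c}.
\end{equation}
This holds because $\min(c,\sum_j a_j)=\min(c,\sum_j\min(c,a_j))$ for non-negative $a_j$.

\begin{lemma}\label{lem:census}
Whether an $L$-layer ACR-GNN with $c$-bounded aggregation functions accepts $(G,v)$ depends only on the type of $v$ and the census of $G$.
\end{lemma}

\begin{proof}
Fix a census. We show by induction on $i\le L$ that, across all graphs with this census, $f^{(i)}(v)$ is a function of $\tau_i(v)$. This is clear for $i=0$. For the step, $\tau_{i+1}(v)$ determines the first argument of $\comb_{i+1}$, and by \eqref{eq:image} and $c$-boundedness also the second. The census determines the third.
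\end{proof}

So we may choose the edges of a graph anew, as long as the types are kept. The next lemma makes a choice under which FO can only count types up to a threshold.

\begin{lemma}\label{lem:core}
Suppose that the censuses of $G$ and $H$ have the same $(c+q)$-restriction, and let $v$ be a vertex of $G$. Then there are pointed graphs $(G',v)$ and $(H',v)$ such that:
\begin{enumerate}
\item[(i)] $G'$ has the census of $G$, $H'$ has the census of $H$, and $v$ keeps its type in both;
\item[(ii)] the degrees of $G'$ and $H'$ are at most the degree of $G$;
\item[(iii)] $(G',v)$ and $(H',v)$ agree on all FO classifiers of rank at most $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda,\mu$ range over the types that occur in $G$, which are also those that occur in $H$. Let $V_\lambda$ be the set of vertices of $G$ of type $\lambda$, and fix some $x_\lambda\in V_\lambda$. Choose $K_\lambda\subseteq V_\lambda$ of size $\min(c,|V_\lambda|)$ so that the \emph{core} $K=\bigcup_\lambda K_\lambda$ contains $v$. Choose $N_\lambda\subseteq K$ with exactly $\min(c,|N(x_\lambda)\cap V_\mu|)$ elements in each $K_\mu$.

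Any pairwise disjoint finite sets $W_\lambda\supseteq K_\lambda$ now define a graph on $\bigcup_\lambda W_\lambda$:
\begin{center}
\emph{every $u\in W_\lambda$ has the features of $x_\lambda$ and the out-neighbourhood $N_\lambda$.}
\end{center}
We claim that every $u\in W_\lambda$ has type $\lambda$ in this graph. We show $\tau_i(u)=\tau_i^G(x_\lambda)$ by induction on $i\le L$, where the superscript means evaluation in $G$. The case $i=0$ holds by definition. For the step, the number of out-neighbours of $u$ in $W_\mu$ and the number of out-neighbours of $x_\lambda$ in $V_\mu$ agree when capped at $c$. All these vertices have $\tau_i$-value $\tau_i^G(x_\mu)$ in their respective graphs, the former by induction and the latter because they have type $\mu$. So \eqref{eq:image} gives $\tau_{i+1}(u)=\tau_{i+1}^G(x_\lambda)$.

Define $G'$ and $H'$ by letting $|W_\lambda|$ be the number of vertices of type $\lambda$ in $G$ and in $H$, respectively. By assumption, these two numbers are equal or both at least $c+q$, so both are at least $|K_\lambda|$. The claim gives (i), and $|N_\lambda|\le\deg^+(x_\lambda)$ gives (ii).

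For (iii), the sets $W_\lambda\setminus K$ in $G'$ and in $H'$ have equal size or both have size at least $q$. For $q$ rounds, Duplicator can therefore answer a core vertex by itself, a repeated vertex as before, and a new vertex of $W_\lambda\setminus K$ by a new vertex of $W_\lambda\setminus K$ in the other graph. This preserves equality and features. It preserves edges and non-edges because the out-neighbourhood of every vertex of $W_\lambda$, in either graph, is the same subset $N_\lambda$ of the core.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Let $\mathcal C$ be the class of graphs of degree at most $b$ in part~1, and of all graphs in part~2. Suppose that an $L$-layer network $\gnn$ as in the statement captures $\varphi$ over $\mathcal C$. We may assume that its aggregation functions are $c$-bounded for a common $c\ge1$. In part~1, take $c=\max(b,1)$ and replace $\agg_i(M)$ by $\agg_i(M_{|c})$, which changes nothing on $\mathcal C$.

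Let $q$ be the rank of $\varphi$. The \emph{profile} of $(G,v)$ consists of the type of $v$ and the $(c+q)$-restriction of the census of $G$. Let $(G,v)$ and $(H,w)$, with $G,H\in\mathcal C$, have the same profile, and take $G',H'$ from Lemma~\ref{lem:core}. They lie in $\mathcal C$ by (ii). Then
\[
G,v\models\varphi\iff G',v\models\varphi\iff H',v\models\varphi\iff H,w\models\varphi .
\]
The outer equivalences follow from (i) and Lemma~\ref{lem:census} applied to $\gnn$, and the middle one is (iii). So over $\mathcal C$ the truth of $\varphi$ depends only on the profile. There are finitely many profiles, and each is defined by a Boolean combination of formulas $\chi_\lambda$ and $\exists_{\ge k}\chi_\lambda$ with $k\le c+q$. The disjunction over the profiles on which $\varphi$ holds is the required $\GMLE$ classifier.

Conversely, take a $\GMLE$ classifier whose grades are at most $c$. List its subformulas so that each comes after its own subformulas. Let layer $i$ append the truth value of the $i$-th subformula to the current $\{0,1\}$-vector. The layer has the information it needs if its readout is the sum and its aggregation is the bounded function $M\mapsto\sum M_{|c}$. Indeed, for $k\le c$, a coordinate of $\sum M_{|c}$ is at least $k$ exactly when at least $k$ members of $M$ have a $1$ there. The network accepts if the last truth value is $1$.
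\end{proof}

\begin{remark}
Theorem~\ref{thm:bounded} concerns directed graphs, as do the corresponding formal statements and proofs of \citet{funk}. Their introduction also announces an undirected version. Our construction, like their edge moves, does not preserve symmetry, and we make no claim about that version.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Each of the two results has an elementary explanation. When the triangles of a graph and of its complement are counted together, the cubic term cancels, and what remains can be computed by local and global sums. This lets a simple ACR-GNN check a three-variable condition. When aggregation is bounded, all edges can be redirected into a bounded core without changing the network's answer. On the resulting graphs FO can only count types up to a threshold, which $\GMLE$ can do as well.

These arguments do not determine which FO properties simple ACR-GNNs capture in general. It would be interesting to know which other universal FO sentences have a number of counterexamples that is a polynomial in walk counts.

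\appendix

\section{Proof of Proposition~\ref{prop:c2}}\label{app:c2}

Let the classifier have rank $q$ and use only quantifiers $\exists^{\ge j}$ with $j\le c$. Put $r=cq+1$ and $I_k=\{-r+ck,\dots,r-ck\}$, so that $I_0\supseteq\dots\supseteq I_q=\{-1,0,1\}$. We prove the following for $k\le q$ by induction; the case $k=q$ gives the proposition.
\begin{quote}
Every $\Ctwo$ formula with at most one free variable, rank at most $k$ and thresholds at most $c$ holds at the same vertices of $O_r$ and $O_r'$, and its truth value is constant on $I_k$.
\end{quote}
The statement holds for the one-variable atoms $x=x$ and $E(x,x)$, and it is preserved by Boolean connectives. Up to exchanging the variables, it remains to treat $\exists^{\ge j}y\,\psi(x,y)$ at level $k+1$, where $\psi$ has rank at most $k<q$. The formula $\psi$ is a Boolean combination of $x=y$, $E(x,y)$, $E(y,x)$ and formulas covered by the induction hypothesis. Call $w$ a \emph{witness} for $u$ if $\psi(u,w)$ holds.

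A vertex $u\notin I_{k+1}$ is not on the reversed edge, so it has the same witnesses in both graphs.

Now let $u\in I_{k+1}$, in either graph. Every vertex below $I_k$ is an in-neighbour of $u$ only, and every vertex above $I_k$ is an out-neighbour only. So the witnesses outside $I_k$ depend neither on $u$ nor on the graph. The set $I_k$ splits into three parts: $u$ itself, its in-neighbours and its out-neighbours. On each part $\psi(u,\cdot)$ is constant, with a value that again depends neither on $u$ nor on the graph. The second part contains the lowest $c$ elements of $I_k$, and the third contains the highest $c$. Hence the number of witnesses, capped at $c$, is the same for all $u\in I_{k+1}$ in both graphs. As $j\le c$, this completes the induction. \qed

\end{document}
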